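# Solve or Store: Deterministic Linear-Memory Tree Search With Constant Overhead, Given a Depth Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $N_*$ be the number of nodes that A\* may expand in a tree with nondecreasing costs. Zoomer and Budgeted Tree Search use memory linear in the depth, but their guarantees exceed $N_*$ by a factor logarithmic in the solution cost and the cost precision. We remove this factor. Given bounds $b$ on the branching factor and $h$ on the depth of an optimal solution, our algorithm finds an optimal solution with $O(N_*)$ expansions and $O(bh)$ words of memory, where a word can hold a node, a cost or a path from the root. It is deterministic and only compares costs. Without a depth bound, and for fixed $b$, the overhead is at most logarithmic in the depth, and it is constant on trees of exponential growth. The main tool is a procedure that either solves a search problem or compresses a given string, using the tree as a codebook. The constants are large and the results are theoretical.

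## 1 Introduction

In a tree whose costs do not decrease from parent to child, A\* [Hart et al., 1968] expands only nodes that cost at most the optimal solution cost $\theta^*$. If there are $N_*$ such nodes, it may have to store about that many. IDA\* [Korf, 1985] needs only a depth-first stack, but can make $\Omega(N_*^2)$ expansions.

Orseau, Lelis and Lattimore [2019] narrowed this gap with Zoomer, which makes $O(N_*\log(\theta^*/\delta_{\min}))$ expansions. Here $\delta_{\min}$ is the smallest gap between successive thresholds of IDA\*. Their work and that of Sturtevant and Helmert [2019] were merged into Budgeted Tree Search (BTS), which has a bound of the same order [Helmert et al., 2019]. The logarithm comes from bisecting an interval of costs, and no function of the size of the tree bounds it.

Guarantees independent of the costs come from work on selection in heaps. Karp, Saks and Wigderson [1986] obtain $N_*2^{O(\sqrt{\log N_*})}$ steps deterministically. Borst et al. [2025] obtain $O(N_*\log^3N_*)$ steps in expectation. Both count the moves of an agent that can step to a parent or a child, and both use less memory than we do on deep trees. Borst et al. also prove a superlinear lower bound in small memory. It concerns exact selection by such an agent, and does not apply to our problem.

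We show that linear memory costs only a constant factor, even without randomness. Our algorithm, Relay, is given a bound $b$ on the branching factor and a bound $h$ on the depth of an optimal solution. It makes $O(N_*)$ expansions and uses $O(bh)$ words, each long enough to hold a path (Theorem 9). For fixed $b$, a variant that is not given $h$ uses memory linear in the largest depth $d$ of a node of cost at most $\theta^*$. Its overhead is $O(\log(2+d/\log(2N_*)))$, which is constant when $d=O(\log N_*)$ (Corollary 11).

The central idea is to run a sampling algorithm with stored data in place of random bits. If the samples behave well, the search advances. If they behave badly, the tree predicts them, so the data can be compressed. This follows entropy compression [Moser, 2009] and the compress-or-random method of catalytic computation [Pyne, 2024; Cook et al., 2025]. The difficulty here is that decompression costs expansions, and the scale at which sampling fails depends on the tree. Relay therefore runs searches at many scales, and the failures of each search provide memory for the one below it.

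## 2 Notation and Background

Expanding a node generates its at most $b$ children in a fixed order, where $b\ge2$. The cost $f$ is nondecreasing from parent to child, and some nodes are solutions. Let $\theta^*$ be the least cost of a solution, and let $N_*=|\{n:f(n)\le\theta^*\}|$, assumed finite. Like Orseau et al., we count expansions and not other computation.

Until Corollary 11, we are given $h\ge1$ such that some optimal solution has depth at most $h$. We delete all deeper nodes, which can only decrease $N_*$.

Fix $\varepsilon\in(0,1/2]$. Hidden constants depend only on $\varepsilon$. Let
$$\ell=\max\{\ell_0,\lceil(h+1)\log_2b\rceil\},$$
where $\ell_0$ is a sufficiently large constant depending on $\varepsilon$. Let $\lambda$ be the least power of two that is at least $\ell^{\varepsilon/3}$.

The *address* of a node is its preorder position in the complete $b$-ary tree of height $h$. It is an integer in $[0,2^\ell)$ and encodes the path from the root. The *key* of a node is the pair (cost, address), ordered lexicographically. Keys are distinct and increase from parent to child. A *threshold* is a key or $\pm\infty$. For a set $F$ of addresses, $N(F,t)$ counts the nodes with address in $F$ and key at most $t$.

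A *word* holds a node, a cost or an integer of $O(\ell)$ bits.

**Remark 1.** Depth-first search uses $O(bh)$ words when it keeps the children of the nodes on its path. Our words can hold an address, as they must if they are to distinguish the nodes of a complete tree. Few words need to be this long, and Theorem 9 also gives a bound in bits.

**Iterative deepening.** A *$y$-cut* of an interval $I$ of addresses is a threshold $t$ such that $N(I,t)\le2y$, and either $N(I,t)\ge y$ or $t=\infty$. The *task* $(I,y)$, of *size* $y$, is to find one. All sizes are integers in $[\ell,2^{\ell+1}]$. As in Karp et al. [1986], the search will follow by doubling once we can solve a task of size $y$ with $O(y)$ expansions.

We use the quantile summary of Greenwald and Khanna [2001]. For any $\eta\in(0,1)$, it reads $m$ distinct items in one pass and stores $O(\eta^{-1}\log(2+\eta m))$ items and counters. Given $k$, it returns an item whose rank is within $\eta m$ of $k$. It is deterministic and only compares items.

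**Lemma 2.** Let $I$ be an interval.

(a) *Scanning.* The nodes counted by $N(I,t)$ can be listed in address order. Listing the first $m$ takes at most $m+h$ expansions.

(b) *Trimming.* Suppose $N(I,t)=O(y)$, and either $N(I,t)\ge y$ or $t=\infty$. Then a $y$-cut can be found from $t$ with $O(y)$ expansions.

(c) *Exact selection.* The $k$th smallest key in $I$, taken to be $\infty$ if there is none, can be found with $O(\ell^2(k+h))$ expansions.

(d) *Small tasks.* A task of size $\ell$ can be solved with $O(\ell)$ expansions.

*Proof.* (a) Search depth-first, pruning keys above $t$ and subtrees whose addresses miss $I$. Every expanded node outside $I$ is a proper ancestor of the first position of $I$.

(b) Scan with threshold $t$, and return $t$ if at most $2y$ nodes appear. Otherwise ask the summary, with a small constant $\eta$, for rank $\lceil3y/2\rceil$ with error at most $y/4$.

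(c) We can select exactly from a repeatable stream of at most $2^\ell$ keys in $O(\ell)$ passes, as in Munro and Paterson [1980]. One pass finds an approximate median of the remaining candidates. The next finds its rank, which eliminates a constant fraction of them.

Let $t_j$ be the $k$th smallest key among the nodes of $I$ of depth at most $j$, with $t_{-1}=\infty$. A scan with threshold $t_j$, limited to depth $j+1$, makes at most $k+h$ expansions. We select $t_{j+1}$ from the keys it lists, and finally return $t_h$.

(d) Expand the proper ancestors of the first position of $I$. This exposes every node of $I$ that has no parent in $I$. Run best-first search within $I$ from these nodes, keeping only the $\ell$ best open nodes. Return the $\ell$th key extracted, or $\infty$ if the nodes run out. ∎

These routines share a scratch space of $O(bh)$ words, which is released when they return. We call all other memory the *state*. The state consists of integers and thresholds. To write it as a bit string, we keep only the address of each threshold. Restoring the costs takes at most $h$ expansions per word.

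## 3 Splitter

Splitter reduces a large task to smaller ones, which it passes to an oracle. It is a best-first search over groups of nodes, in the spirit of the clans of Frederickson [1993].

Given $(I,Y)$ and a size $y\le Y$, it keeps a table containing a partition of $I$ into intervals, each with a $y$-cut. Initially the only interval is $I$. It repeats the following step $\lceil2Y/y\rceil$ times, stopping early if all cuts are infinite:

> Take the interval with the smallest cut $t$. Replace it by at most six intervals, each containing at most $y/2$ nodes of key at most $t$. Ask the oracle for their $y$-cuts.

It then trims the smallest cut $\mu$ in the table to a $Y$-cut of $I$.

**Theorem 3.** Splitter solves $(I,Y)$ with $O(Y)$ expansions and $O(Y/y)$ oracle calls of size $y$. Its state is $O(1)$ words and the table. It accesses the table $O(Y/y)$ times, either to find the smallest cut or to write an entry.

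If $Y\le\ell^ay$ for a constant $a$, the same bounds on expansions and oracle calls are attainable with a state of $O(\lambda)$ words. The constants then depend on $a$.

*Proof.* Six intervals suffice because $\lfloor y/2\rfloor\ge y/3$, and one scan finds them. The table has $O(Y/y)$ entries, so $N(I,\mu)=O(Y)$.

Each new cut exceeds the cut it replaces, so the smallest cut never decreases. Assign to each replaced interval its nodes with key above its parent's cut and at most its own cut. For $I$ itself, use $-\infty$ as the lower limit. At least $y/2$ nodes are assigned each time. No node is assigned twice, since nested intervals receive disjoint ranges of keys. Thus $N(I,\mu)\ge Y$ when $\mu$ is finite, and Lemma 2(b) applies.

For the last claim, nest Splitter through the sizes $y,\lambda y,\lambda^2y,\ldots,Y$. There is a constant number of levels, each with a table of $O(\lambda)$ entries. ∎

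## 4 Pivot Scheduling

Splitter asks its questions one at a time and needs every answer. We now give a scheduler that presents many intervals at once and needs only one threshold that is typical of them.

Let $Q\in\{\lambda,16\lambda\}$. A threshold $t$ is a *pivot of size $y$* for intervals $I_1,\ldots,I_Q$ if

- at most $Q/8$ of them have $N(I_j,t)>2y$, and
- either $t=\infty$, or at least $Q/16$ of them have $N(I_j,t)\ge y$.

Algorithm 1 keeps a threshold `lo`. Nodes with key at most `lo` are called *known*. It also keeps a stack of entries $(F,u,\omega)$. The *region* $F$ is a union of at most $Q/8$ intervals, the threshold $u$ is its *cap*, and $\omega$ is its *weight*.

**Algorithm 1.** The pivot scheduler.

```
def Schedule(I, Y):
  y0 := ceil(Y/(Qℓ));  lo := -∞;  T := 0
  stack := [(I, ∞, 0)]                         # bottom entry
  while T <= 12000 Y:
    (F, u, _) := top of the stack
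    W := N(F, lo)
    y := max(y0, 2 ceil(2W/Q));  T += Qy
    divide F into I_1, ..., I_Q
    t := min(u, pivot(I_1, ..., I_Q, y))
    H := union of the I_j with N(I_j, t) > 2y
    scan H with threshold t until Qy keys above lo have appeared
    if that many appeared:                     # push
      F' := the part of H after the last node listed
      push (F', t, Qy);  merge
    elif t < u:                                # raise
      lo := t
    else:                                      # pop
      lo := u;  remove the top entry
      if it was the bottom entry: break
      V := N(F, lo);  discard
  trim lo to a Y-cut of I and return it
```

The three auxiliary operations are as follows.

- **Divide.** Split every interval of $F$ at its midpoint. If $W>0$, also split after every $\lceil2W/Q\rceil$th known node. This gives at most $Q/4+Q/2$ intervals, which we pad with empty ones.
- **Merge.** While two adjacent non-bottom entries together weigh no more than all the entries above them, replace them by one entry. It has their total weight, and the region and cap of the upper one. This rule is borrowed from exponential histograms [Datar et al., 2002].
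- **Discard.** Remove from the top of the stack as many non-bottom entries as possible, subject to their total weight being at most $V$.

**Theorem 4.** Let $Y\ge Q\ell^2$. With any oracle for pivots, Algorithm 1 solves $(I,Y)$ using $O(Y)$ expansions and a state of $O(\lambda\log\ell)$ words. The sizes of its pivot calls lie in $[Y/(Q\ell),Y]$ and sum to $O(Y/Q)$.

We need two lemmas. A *step* is an iteration of the loop, and its weight is $\omega=Qy$. Set $F'=\emptyset$ for a raise or a pop. The *witnesses* of a step are the nodes of $F\setminus F'$ with key in $(\mathtt{lo},t]$, where `lo` is taken at the start of the step.

**Lemma 5.** The threshold `lo` never decreases and never exceeds a cap on the stack. A step makes $O(\omega)$ expansions and satisfies
$$4W\le\omega\le\max\{Qy_0,8W\},\qquad N(F\setminus F',t)\le4\omega.\tag{1}$$
A push has at least $\omega$ witnesses, and a raise has at least $\omega/32$. If $y>y_0$, then $F\setminus F'$ contains at least $\omega/16$ known nodes.

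*Proof.* Each $I_j$ contains at most $y/2$ known nodes, so a finite pivot exceeds `lo`. Hence $\mathtt{lo}\le t\le u$ by induction, and caps do not increase up the stack. This gives the first claim.

The bound $4W\le\omega$ follows from the choice of $y$. If $y>y_0$, then $2W/Q>1$, so $\lceil2W/Q\rceil\le4W/Q$ and $\omega\le8W$. As $t$ is at most the pivot, $H$ consists of at most $Q/8$ intervals. When $y>y_0$, these contain at most $W/2$ known nodes, leaving at least $W/2\ge\omega/16$ outside $H$.

We have $N(F\setminus H,t)\le2\omega$, and the scan of $H$ lists at most $W+\omega$ nodes. This proves (1). To find $H$, stop the scan of each $I_j$ after $2y+1$ nodes. Since $h\le\ell\le y$, the step makes $O(\omega)$ expansions.

A push lists $\omega$ witnesses. In a raise, $t$ is a finite pivot, so $Q/16$ intervals each contain at least $y/2$ witnesses. ∎

Every non-bottom entry represents one or more pushes. Call a push *live* while it is represented on the stack. List the live pushes in order, and let $F_1,\ldots,F_k$ be the regions they pushed. With $F_0=I$, the $i$th of them was a step on $F_{i-1}$, and $F_0\supseteq F_1\supseteq\cdots\supseteq F_k$. In particular, live pushes have disjoint sets of witnesses.

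**Lemma 6.** Whenever the loop condition is tested, $T\le113(4Y+100n)$, where $n=N(I,\mathtt{lo})$.

*Proof.* Let $G$ be the total weight of the pushes and raises so far. A push that is not live was removed during some maximal run of consecutive pops. Call it *settled* if `lo` is at least its cap at the end of that run, and *lost* otherwise. Call every raise settled.

*Live pushes.* Dividing halves the maximum length of an interval. The intervals of the $i$th live push therefore have length at most $2^{\ell-i}$. One of them contains more than $2y$ nodes, so there are at most $\ell$ live pushes. Those with $y=y_0$ weigh at most $\ell Qy_0\le2Y$ in total. By Lemma 5 and the disjointness of the sets $F_{i-1}\setminus F_i$, the others weigh at most $16n$.

*Settled steps.* Let $p$ be settled, and let $q$ be a later push or raise. If $p$ is live when $q$ occurs, the witnesses of $q$ lie inside the region pushed by $p$, and those of $p$ lie outside it. Otherwise the witnesses of $p$ are already known when $q$ starts. In both cases the two sets are disjoint. All witnesses of settled steps are now known, so these steps weigh at most $32n$.

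*Lost pushes.* Consider the last pop of a run. Suppose it removes the entry $(F_e,u_e,\omega_e)$, so that $V=N(F_e,u_e)$. Pushes removed earlier in the run have caps at most $u_e$ and are settled. The pushes discarded after this pop weigh at most $V$.

The entry itself contains lost pushes only if it results from a merge. At its last merge, the live pushes above it weighed at least $\omega_e$. Their witnesses are distinct, lie in $F_e$, and have keys at most $u_e$. Hence $\omega_e\le V$.

The run therefore loses weight at most $2V$. The next step, if there is one, is a push or a raise with $W\ge V$, and so has weight at least $4V$. If there is none, we use $V\le n$. Lost pushes thus weigh at most $G/2+2n$.

Adding the three bounds gives $G\le2Y+50n+G/2$, so $G\le4Y+100n$.

*Pops.* A pop that directly follows a push or raise of weight $\omega$ has $W\le4\omega$ by (1). Its weight is at most $32\omega$, so such pops weigh at most $32G$.

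Now suppose a pop removes an entry of weight $\omega_e$ and discards weight $D$. Suppose the next step pops a non-bottom entry of weight $\omega_{e'}$. That entry was not discarded, so $V<D+\omega_{e'}$. Applying (1) to the pushes removed by the first of the two steps, we find that the second has
$$W\le V+4(\omega_e+D)\le5(\omega_e+D+\omega_{e'}).$$
Since $\omega_{e'}\ge Qy_0$, its weight is at most $40(\omega_e+D+\omega_{e'})$. Each push is counted in at most two such sums, so these pops weigh at most $80G$. Altogether $T\le113G$. ∎

*Proof of Theorem 4.* When a step on $F$ changes `lo`, the set $I\setminus F$ is the union of the sets $F_{i-1}\setminus F_i$ of the live pushes. Thus (1) gives $N(I,\mathtt{lo})\le4T$ at all times. Each step consequently weighs at most $\max\{Qy_0,32T\}$, with $T$ taken before the step. The final values of $T$ and $N(I,\mathtt{lo})$ are therefore $O(Y)$.

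If the bottom entry is popped, then $\mathtt{lo}=\infty$. Otherwise the loop ends with $T>12000Y$, and Lemma 6 gives $N(I,\mathtt{lo})\ge Y$. In either case trimming applies.

The pivot sizes are at least $y_0$ and sum to $T/Q=O(Y/Q)$. This is at most $Y$ because $\ell_0$ is large. Lemma 5 bounds the expansions.

After merging, the cumulative weight from the top of the stack at least doubles with every two non-bottom entries. Each of these weighs at least $Y/\ell$, and together they weigh $O(Y)$. There are thus $O(\log\ell)$ entries, each of $O(Q)$ words. ∎

## 5 Solve or Store

One can look for a pivot by solving the task of a randomly chosen interval. Borst et al. [2025] use randomly chosen subtrees in a similar way. We make these choices deterministically and turn bad choices into storage.

**Theorem 7.** There are deterministic procedures Try and Read with the following property. For every task $(I,Y)$ and every nonempty string $x$ of at most $\ell^2$ bits, $\mathrm{Try}(I,Y,x)$ makes $O(Y)$ expansions and returns either

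- a $Y$-cut of $I$, or
- a *handle* of $O(\lambda^2)$ words, from which Read recovers $x$ with $O(Y)$ expansions.

Apart from $x$, both procedures have a state of $O(\lambda^2)$ words. Read needs only the handle and access to the tree.

We first identify choices that are certain to work.

**Lemma 8.** Given $I_1,\ldots,I_Q$ and $y$, one can compute with $O(Q\ell^2y)$ expansions a set of $Q/16$ *safe* indices. If $j$ is safe, every $y$-cut of $I_j$ is a pivot.

*Proof.* Use Lemma 2(c) to find the $y$th smallest key $\alpha_j$ and the $(2y+1)$st smallest key $\beta_j$ of each $I_j$. Let $S$ contain the $Q/8$ indices with smallest $\beta_j$. Declare safe the $Q/16$ members of $S$ with largest $\alpha_j$. Break ties by index.

Let $j$ be safe and let $t$ be a $y$-cut of $I_j$. Then $t<\beta_j$ or $\beta_j=\infty$, so $N(I_i,t)\le2y$ for every $i\notin S$. If $t$ is finite, then $t\ge\alpha_j$. In that case the $Q/16$ members $i$ of $S$ that are not safe have $N(I_i,t)\ge y$. ∎

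*Proof of Theorem 7.* Let $R=\lceil6/\varepsilon\rceil$, so that $\lambda^R\ge\ell^2$. If $Y\le\ell^{2R+9}$, return a cut using Theorem 3 and Lemma 2(d). Assume from now on that $Y$ is larger.

**The sampler.** Use Theorem 3, with a state of $O(\lambda)$ words, to reduce the task to tasks of size $Y'=\lceil Y/\ell^6\rceil$. These have *level* $0$.

Solve a task of level $i<R$ by Algorithm 1 with $Q=\lambda$. Answer each pivot call by repeating the following *trial* until it succeeds:

> Draw an index $j$, solve $(I_j,y)$ as a task of level $i+1$, and test whether the result is a pivot.

The test takes $O(\lambda y)$ expansions. Solve tasks of level $R$ by exact selection.

All task sizes lie between $Y'/(\lambda\ell)^R\ge\ell^3$ and $Y'$, so Theorem 4 applies. Every pivot is tested, so any cut that the sampler returns is correct.

**The seed.** The *class* of a trial is the pair $(i,\lfloor\log_2y\rfloor)$. There are $O(\log\ell)$ classes. A *seed* has one row of $m$ indices for each class. Each class draws its indices cyclically from its own row.

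A *snapshot* is the state of the sampler just before a draw. It includes the positions in the rows, but not the seed or the monitoring data introduced below. It has $O(\lambda\log\ell)$ words. Choose $\sigma=O(\ell\lambda\log\ell)$, with $\sigma\ge\ell$, so that a snapshot and a class fit in $\sigma$ bits. Set $m=1024\sigma$. For large $\ell_0$ we have $m\le\ell^2$.

The seed has $O(\ell\lambda\log^3\ell)$ bits, which is $O(\lambda^2)$ words. As $\lambda$ is a power of two, every bit string of the right length is a seed. We start with the zero string.

A *window* consists of the $m$ trials of one class that use its row from the first index to the last. For each class, Try saves the snapshot at the start of the current window and counts the successes. These snapshots also fit in $O(\lambda^2)$ words. A completed window *fails* if fewer than $m/32$ of its trials succeeded.

**Compression.** When a window fails, replay it from its snapshot on a separate copy of the state. At each of its draws, compute the safe indices of the current pivot call. Order the indices with the safe ones first, each group in increasing order. Record the position of the drawn index in this order.

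A safe index always succeeds. The recorded sequence therefore has fewer than $m/32$ entries among the first $\lambda/16$ positions. For a uniformly random sequence, the expected number of such entries is $m/16$. By Hoeffding's inequality, the number of sequences with fewer than $m/32$ is at most
$$\lambda^m e^{-2m/32^2}\le\lambda^m2^{-2\sigma}.$$
The lexicographic rank of the recorded sequence in this set thus takes $2\sigma$ fewer bits than the row. Ranking and its inverse need no expansions and only $O(m\log\lambda)$ bits, for example by enumeration.

Form a new seed by concatenating

1. the next $\sigma$ bits of $x$, padded if necessary;
2. the snapshot and class of the failed window;
3. the rank; and
4. all the other rows of the old seed.

It has the same length as the old seed. If all of $x$ has been used, return the new seed and $|x|$ as the handle. Otherwise abandon all current windows, reset the row positions, and let the sampler continue from where it stopped, with the new seed. Since $\sigma\ge\ell$, the sampler uses at most $\ell$ seeds.

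**Decompression.** From a new seed we can read $\sigma$ bits of $x$, the snapshot, the recorded sequence, and all rows of the previous seed except one. Run the sampler from the snapshot. When it needs an index from the missing row, its current pivot call is already determined. Compute the safe indices of that call, and recover the index from its recorded position.

The seed did not change during the failed window. By induction on the draws, this run agrees with the original one. After $m$ draws of the missing class, we have the whole previous seed. Read repeats this $\lceil|x|/\sigma\rceil$ times and so recovers $x$.

**Expansions.** For each seed and class, at most one window fails or is left incomplete. In every other window at least one trial in 32 succeeds, and each pivot call has at most one success. A class with $P$ pivot calls therefore has at most $32P+\ell m$ trials.

Let $U_i$ be the total size of the level-$i$ tasks started up to any given time. Then $U_0=O(Y)$. By Theorem 4, the sizes of their pivot calls sum to $O(U_i/\lambda)$. Sizes within a class differ by a factor below two, and the size limits of the classes form a geometric sequence. Hence
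$$U_{i+1}=O(U_i/\lambda+\ell mY')=O(U_i/\lambda+Y/\ell^3).$$
As $R$ is constant, $U_i=O(Y/\lambda^i+Y/\ell^3)$. The number of expansions made by the sampler is therefore
$$O\Big(Y+\lambda\sum_{i=1}^RU_i+\ell^2U_R\Big)=O(Y).$$
The bound on the $U_i$ also limits the number of trials, so Try terminates.

Failed windows occupy disjoint periods of the run, so replaying all of them costs $O(Y)$. They contain at most $\ell m\le\ell^3$ trials. Computing safe indices for these costs $O(\ell^3\cdot\lambda\ell^2Y')=O(Y)$. Restoring their snapshots costs $O(\ell^3)=O(Y)$. These bounds cover both compression and decompression. ∎

## 6 Relay

Try does not let us choose between a cut and a handle. Relay arranges its work so that either outcome is useful.

**Theorem 9.** Consider a tree with nondecreasing costs and branching factor at most $b$, in which some optimal solution has depth at most $h$. Given $b$ and $h$, Relay returns an optimal solution after $O(N_*)$ expansions, using $O(bh)$ words. It is deterministic and only compares costs. For fixed $b$, its memory consists of $O(h)$ nodes and costs, together with $O(h\log N_*+h^{1+\varepsilon})$ bits.

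Say that a reduction has *range* $\rho$ if, whenever $y\le Y\le\rho y$, it solves a task of size $Y$ with

- $O(Y)$ expansions,
- $O(Y/y)$ calls to an arbitrary oracle for tasks of size $y$, and
- a state of $O(\lambda^3)$ words.

Theorem 3 gives range $\ell^4$. The next lemma increases the range at the price of larger constants. We will apply it only a constant number of times.

**Lemma 10.** Let $r$ be an integer with $\ell^2\le r\le2^\ell$. A reduction of range $r^2$ yields a reduction of range $r^\lambda$.

*Proof.* We may assume $r^2y<Y\le r^\lambda y$. Run Algorithm 1 with $Q=16\lambda$, which is allowed because $Y>\ell^5$. Each pivot call has a size $Z$ with $y\le Y/(Q\ell)\le Z\le Y$. By Theorem 4, it suffices to answer it with $O(QZ)$ expansions and $O(QZ/y)$ oracle calls.

We will solve $15\lambda$ of the $16\lambda$ tasks $(I_j,Z)$, with no control over which ones. Let $t$ be the $\lambda$th smallest of the resulting cuts. If $t$ is finite, at least $\lambda$ intervals have $N(I_j,t)\ge Z$. An interval with $N(I_j,t)>2Z$ is either unsolved or has a cut below $t$, and there are fewer than $2\lambda$ of these. So $t$ is a pivot.

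**Workers.** Let $s_k=r^{k-1}y$, and let $L\ge1$ be least with $s_{L+2}\ge Z$. Then $L\le\lambda$ and $s_L\le Z$. There are $L$ workers. Each repeatedly takes an unassigned task $(I_j,Z)$ and solves it. We stop as soon as $15\lambda$ tasks are solved, so a task is always available when a worker asks for one.

Worker $k<L$ uses Splitter to reduce its task to tasks of size $s_{k+2}$. It reduces each of those to *requests* of size $s_k$, using the given reduction. Worker $L$ applies the given reduction directly, and makes requests of size $s_L$.

**Tables.** The Splitter table of a worker may be too large to hold. We represent it by a binary tree of depth $O(\ell)$ whose leaves are the entries. Each vertex is a *cell*, reached through a handle. A cell contains the handles of its children, and the entry with the smallest cut below it, together with that entry's index. Empty subtrees have null handles.

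The worker keeps the handle of the root, so finding the smallest cut takes one read. To write an entry, it creates new cells from the leaf up to the root, by path copying [Sarnak and Tarjan, 1986]. It finds each sibling it needs by descending again from the old root. A table access thus takes $O(\ell^2)$ reads and cell creations, and needs only $O(1)$ handles at a time.

**Passing control.** One worker is active at a time, starting with worker 1. The workers below the active one are each waiting for a cell to be created. The workers above it that have already started are suspended, and are represented by a single handle $g$. Initially $g$ is null.

Worker 1 sends its requests to the oracle. When any worker $k$ needs to create a cell, it waits and activates worker $k+1$. If $g$ is null, that worker starts afresh. Otherwise $\mathrm{Read}(g)$ gives its saved state and the previous value of $g$, and both are restored.

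Worker $k+1$ answers each of its own requests by calling Try with the string
$$x=(\text{the cell of worker }k,\ \text{the current state of worker }k+1,\ g).$$
This string has $O(\ell\lambda^3)=O(\ell^{1+\varepsilon})$ bits, which is at most $\ell^2$ for large $\ell_0$. There are two outcomes.

- If Try returns a cut, worker $k+1$ continues.
- If Try returns a handle, that handle becomes both the handle of the cell and the new $g$. The state of worker $k+1$ is erased, and worker $k$ continues. When worker $k+1$ is next activated, it repeats its request.

Worker $k+1$ may itself need a cell, in which case control moves further up. Worker $L$ never needs one, so some worker can always proceed. Reading a cell requires only Read, and no help from another worker.

**State.** A waiting worker is between two tasks of size $s_{k+2}$, so it holds $O(\lambda^2)$ words. The waiting workers together hold $O(\lambda^3)$ words, as does the active one. The handle $g$, Try, Read, the scheduler and the list of solved tasks need a further $O(\lambda^3)$.

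**Expansions.** Consider a task started by worker $k$. Its reductions make $O(Z)$ expansions and $O(Z/s_k)$ requests. For $k=1$, these are $O(Z/y)$ oracle calls. For $k>1$, the calls to Try that return cuts cost $O(Z)$ in total.

Charge each call to Try that returns a handle to the cell it creates. Charge each reactivation to the cell that caused it. A read or a cell creation by worker $k<L$ then costs $O(s_{k+1})$. This includes the $O(\ell^2)$ expansions needed to restore thresholds. The table therefore costs
$$O\big((Z/s_{k+2})\cdot\ell^2\cdot s_{k+1}\big)=O(\ell^2Z/r)=O(Z).$$
At most $Q$ tasks are started, which gives the required bounds. ∎

*Proof of Theorem 9.* Start with $r=\ell^2$ and range $r^2$. Apply Lemma 10 repeatedly, replacing $r$ by $\min\{r^{\lambda/2},2^\ell\}$ each time. After $O(1/\varepsilon)$ applications the range covers all task sizes. Take $y=\ell$ and use Lemma 2(d) as the oracle. Every task of size $Y$ is now solved with $O(Y)$ expansions.

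Relay first extracts up to $\ell$ nodes by best-first search from the root, as in Lemma 2(d), and stops if it extracts a solution. This takes at most $N_*$ expansions. If no solution is found, then $N_*\ge\ell$.

Next, for $Y=\ell,2\ell,4\ell,\ldots$, it finds a $Y$-cut $t$ of $[0,2^\ell)$ and scans with threshold $t$. If the scan lists any solutions, Relay returns the one with the smallest key, which is optimal. If it lists none, then $t$ is below the key of an optimal solution. In that case $t$ is finite and $Y\le N_*$. The last value of $Y$ is thus at most $2N_*$, and the total number of expansions is $O(N_*)$.

The state has $O(\lambda^3)=O(\ell^\varepsilon)$ words. The scratch space holds a depth-first stack, a summary of $O(\log(bN_*))=O(\ell)$ keys, or the $O(\ell+b)$ nodes of a small best-first search. As $\ell=O(bh)$, the total is $O(bh)$ words.

For the bound in bits, let $b$ be fixed. The depth-first stack needs only one full address. The best-first search can represent addresses by parent links and child indices, using $O(h\log(2h))$ bits. The summary takes $O(h\log(2N_*))$ bits besides its costs, and the state takes $O(h^{1+\varepsilon})$. ∎

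**Corollary 11.** Fix $b$, and let $d$ be the largest depth of a node of cost at most $\theta^*$. Without any bound on the depth, an optimal solution can be found deterministically with $O(d+1)$ words, whose integers have $O(d+1)$ bits, and
$$O\left(N_*\log\left(2+\frac{d}{\log(2N_*)}\right)\right)$$
expansions.

*Proof.* For $h=1,2,4,\ldots$, run Relay on the tree truncated at depth $h$, with all nodes of depth $h$ counted as additional solutions. An optimal solution either lies in this tree or has an ancestor of depth $h$. The node returned therefore costs at most $\theta^*$. If it is a true solution, we stop. Otherwise $d\ge h$ and we continue. Hence $h\le\max\{1,2d\}$ throughout.

The run with bound $h$ makes $O(\min\{N_*,b^{h+1}\})$ expansions. The runs with $b^{h+1}\le N_*$ cost $O(N_*)$ together. There are $O(\log(2+d/\log(2N_*)))$ other runs. ∎

## 7 Conclusion

Given bounds on the branching factor and the solution depth, a deterministic tree search can stay within a constant factor of $N_*$ while using a number of words linear in the depth bound. Table 1 compares the guarantees.

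**Table 1.** Guarantees for trees with nondecreasing costs and fixed branching factor. The two rows marked † count moves to a parent or a child. The other rows count expansions.

| Algorithm | Search cost | Memory in words |
|---|---|---|
| IDA\* | $O(N_*^2)$ | linear in the search depth |
| Zoomer, BTS | $O(N_*\log(\theta^*/\delta_{\min}))$ | linear in the search depth |
| Karp et al.† | $N_*2^{O(\sqrt{\log N_*})}$ | $O(\log^{2.5}N_*)$ |
| Borst et al.†, randomized | $O(N_*\log^3N_*)$ expected | $O(\log N_*)$ |
| Relay, given $h$ | $O(N_*)$ | $O(h)$ |
| Relay, no depth bound | $O(N_*\log(2+d/\log(2N_*)))$ | $O(d+1)$ |

We have not implemented Relay. Its constants are far too large for it to compete with Zoomer or BTS in practice, and a practical algorithm with the same guarantee would be valuable. We also leave open whether constant overhead is possible with $O(d)$ words when no depth bound is given and $d$ is much larger than $\log N_*$.

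## References

- S. Borst, D. Dadush, S. Huiberts and D. Kashaev. A nearly optimal randomized algorithm for explorable heap selection. *Mathematical Programming*, 2025. arXiv:2210.05982.
- J. Cook, J. Li, I. Mertz and E. Pyne. The structure of catalytic space: Capturing randomness and time via compression. *STOC*, 2025.
- M. Datar, A. Gionis, P. Indyk and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 2002.
- G. N. Frederickson. An optimal algorithm for selection in a min-heap. *Information and Computation*, 1993.
- M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. *SIGMOD*, 2001.
- P. E. Hart, N. J. Nilsson and B. Raphael. A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics*, 1968.
- M. Helmert, T. Lattimore, L. H. S. Lelis, L. Orseau and N. R. Sturtevant. Iterative budgeted exponential search. *IJCAI*, 2019.
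- R. M. Karp, M. Saks and A. Wigderson. On a search problem related to branch-and-bound procedures. *FOCS*, 1986.
- R. E. Korf. Depth-first iterative-deepening: An optimal admissible tree search. *Artificial Intelligence*, 1985.
- R. A. Moser. A constructive proof of the Lovász local lemma. *STOC*, 2009.
- J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 1980.
- L. Orseau, L. H. S. Lelis and T. Lattimore. Zooming cautiously: Linear-memory heuristic search with node expansion guarantees. arXiv:1906.03242, 2019.
- E. Pyne. Derandomizing logspace with a small shared hard drive. *CCC*, 2024.
- N. Sarnak and R. E. Tarjan. Planar point location using persistent search trees. *Communications of the ACM*, 1986.
- N. R. Sturtevant and M. Helmert. Exponential-binary state-space search. arXiv:1906.02912, 2019.
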